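# Nearly Tight Query Bounds for Non-convex Optimization with Any Monotone Cost of Non-zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms and iterative hard thresholding (IHT) can handle a monotone cost on the support if the budget is enlarged enough. Their guarantees do not say how hard a given cost and budget are. We study this question in the oracle model, where the cost is known and only queries to the objective are counted. For every monotone cost, pair of budgets, condition number and normalized additive error $\epsilon$, we define a number $M=M(\epsilon)$ in terms of projections alone.

Every randomized algorithm that succeeds with probability $1/2$ needs at least $M/2-1$ queries. This holds even for convex objectives and local oracles of any order. Conversely, for every integer $r\ge1$, a deterministic IHT-style algorithm reaches error $\epsilon+20/r$ with $O(r^3M\log(2rM))$ first-order queries, all at feasible points. It assumes restricted strong convexity and smoothness on unions of $r^3+2$ feasible supports, and it is not time-efficient. The factor between the two bounds has no separate dependence on the dimension. We also evaluate $M$ for two families of non-subadditive costs.

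## 1 INTRODUCTION

Sakaue (2019) introduced the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ l(x)\quad\text{subject to } G(\mathrm{supp}(x))\le c. \tag{1}$$

Here $G$ is a monotone set function. The objective $l$ has restricted strong convexity (RSC) and restricted smoothness (RSM) with condition number $\kappa$, but it need not be convex. The output is compared with the best solution $x^*$ for a budget $c^*\le c$.

Sakaue showed that a cost-benefit greedy algorithm succeeds when $c/c^*$ is of order $\kappa/(\theta\beta)$, and that IHT succeeds at order $\kappa^2/(\theta\beta)$, up to logarithms of the accuracy. The parameters $\theta$ and $\beta$ are the restricted inverse curvature and the superadditivity ratio of $G$.

These conditions are only sufficient, and they can require a budget that admits every support. They leave the basic question open: given $G$, $c^*$, $c$ and $\kappa$, how hard is problem (1)? We answer it for the number of queries to $l$, up to a small loss of accuracy and a factor that is logarithmic when that loss is fixed.

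### 1.1 Our Contributions

Errors are measured in units of $\nu R^2$, where $\nu$ is the RSM constant and $R\ge\|x^*\|_2$ is known. The cost $G$ is known, and computation between queries is free.

- We define the *hiding number* $M=M(\epsilon)$ and prove that $M/2-1$ queries are necessary to reach error $\epsilon$ with probability $1/2$ (Theorem 3). The bound holds for each individual $G$.
- We prove that $O(r^3M\log(2rM))$ feasible first-order queries suffice for error $\epsilon+20/r$, under RSC/RSM on unions of $r^3+2$ feasible supports (Theorem 1). The main tool is a dimension-free halving lemma.
- Under the same assumption, $l$ is within $4/r$ of a globally strongly convex and smooth function with the *same* constants, on all feasible points of norm at most $R$ (Theorem 2).
- For a cost with $n$ mutually exclusive groups, we determine $M$ within a factor of two at suitable budgets and small $\epsilon$. For dense pairwise costs, we locate the budget at which $M$ drops from exponential in $d$ to constant.

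The results have three limitations. The algorithm may take exponential time. Its RSC/RSM assumption covers larger supports than Sakaue's does. The hard objectives are not quadratic, so the lower bound does not concern least squares.

### 1.2 Related work

**Budget Guarantees.** For the $\ell_0$-constraint, Jain et al. (2014) obtained the budget ratio $O(\kappa^2)$. Liu and Barber (2020) and Axiotis and Sviridenko (2022) obtained $O(\kappa)$. Jain et al. (2016) treated overlapping groups. These algorithms are practical and converge linearly, but their guarantees require a sufficiently large budget.

**Lower Bounds.** Liu and Barber (2020) characterize the performance of iterative thresholding operators. Lin et al. (2026) rule out the ratio $\kappa^{1-\gamma}$ for polynomial-time sparse least squares, under a small-set expansion hypothesis. Neither result treats general costs. We know of no earlier result that determines the query complexity of (1) for an arbitrary cost, even up to polynomial factors.

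**Oracle Complexity.** Local oracles go back to Nemirovski and Yudin (1983). Closest to our approach are the centerpoint methods of Basu and Oertel (2017) and the mixed-integer bounds of Basu et al. (2023). We take from them the idea of querying a deep point of a measure on the remaining candidates. Their objectives are convex, their bounds depend on the dimension, and they have no trade-off between budget and curvature. Halving arguments also appear in query learning (Littlestone, 1988; Hegedűs, 1995).

**Borrowed Tools.** We use Toland's (1978) duality, Maurey's sampling argument (Pisier, 1981), smooth convex interpolation (Taylor et al., 2017), and the zonoid regions of Koshevoy and Mosler (1997). Proposition 1 is related to the perspective relaxation (see Dong et al., 2015). The tilting step in Theorem 4 is in the spirit of Eldan (2018).

### 1.3 Organization

Section 2 defines the model and the hiding number. Sections 3 and 4 give the upper and lower bounds, Section 5 gives applications, and Section 6 concludes. The appendices contain the proofs.

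## 2 BACKGROUND

**Sets and Norms.** Let $G:2^{[d]}\to\mathbb R$ be monotone with $G(\emptyset)=0$, and let $0\le c^*\le c$. Put $\mathcal F_c:=\{S: G(S)\le c\}$. A vector is *feasible* if its support lies in $\mathcal F_c$. We write $\|\cdot\|$ for the Euclidean norm and $v_S$ for $v$ with the entries outside $S$ set to zero. Define the seminorm

$$\|v\|_c:=\max_{S\in\mathcal F_c}\|v_S\|,$$

and let $\mathcal P_c(v):=v_S$ for a maximizing $S$. Then $\|v\|_{c^*}\le\|v\|_c\le\|v\|$.

**Restricted Strong Convexity and Restricted Smoothness.** A continuously differentiable $l$ is *RSC/RSM of order $m$* if

$$\frac\mu2\|y-x\|^2\le l(y)-l(x)-\langle\nabla l(x),y-x\rangle\le\frac\nu2\|y-x\|^2 \tag{2}$$

whenever $\mathrm{supp}(x)\cup\mathrm{supp}(y)$ is covered by $m$ members of $\mathcal F_c$. If feasible sets have size at most $k$, this follows from the usual conditions at sparsity $mk$. We call $l$ *globally conditioned* if (2) holds for all $x,y$. We assume $0<\mu<\nu$ and put

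$$\kappa:=\nu/\mu,\qquad \lambda:=1-1/\kappa .$$

**Query Model.** Let $x^*$ minimize $l$ subject to $\mathrm{supp}(x)\in\mathcal F_{c^*}$. An algorithm knows $G,c^*,c,\mu,\nu$ and a bound $R\ge\|x^*\|$. It has *error $\epsilon$* if it returns a feasible $x$ with

$$l(x)\le l(x^*)+\epsilon\,\nu R^2 .$$

A first-order query at $x$ returns $l(x)$ and $\nabla l(x)$. A *local* query returns any information determined by $l$ on arbitrarily small neighborhoods of $x$, such as all derivatives that exist there.

Replacing $l(x)$ by $l(Rx)/(\nu R^2)$, we set $\nu=R=1$ in the algorithm, the lemmas and the proofs. The zero vector has error $1/2$, so we take $\epsilon\in[0,1/2]$.

**Hiding Number.** The *deficit* of a finitely supported distribution $\pi$ of a vector $v\in\mathbb R^d$ is

$$D(\pi):=\frac12\Big(\mathbb E\|v\|_{c^*}^2-\|\mathbb Ev\|_c^2-\frac1\lambda\,\mathbb E\|v-\mathbb Ev\|^2\Big). \tag{3}$$

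Think of $v$ as a guess for the unknown gradient step $x^*-\nabla l(x^*)$. The first term measures what the target gains. The second measures what one projection of the average guess gains. The third is a discount that curvature forces when the guesses disagree.

For distributions $\pi',\pi$, write $\pi'\le M\pi$ if this holds at every point. Conditioning $\pi$ on an event of probability at least $1/M$ gives an example. The *hiding number* is

$$M(\epsilon):=\sup_\pi\ \min\{M\ge1:\ D(\pi')\le\epsilon\text{ for some }\pi'\le M\pi\}, \tag{4}$$

where $\pi$ ranges over finitely supported distributions on $\{v:\|v\|_{c^*}\le1\}$.

Conditioning on the most likely set attaining $\|v\|_{c^*}$ gives a non-positive deficit. Hence $M(\epsilon)\le|\mathcal F_{c^*}|$, and the minimum in (4) is attained by compactness.

**Conjugates.** We use the following standard fact. If $\Phi$ is proper, closed and $(1/\lambda)$-strongly convex, then its conjugate $\Phi^*$ is convex with $\lambda$-Lipschitz gradient. Thus $\frac12\|\cdot\|^2-\Phi^*$ is globally conditioned with $\mu=1/\kappa$ and $\nu=1$.

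## 3 IHT WITH AVERAGED GUESSES

The algorithm keeps a set of guesses. In each round it projects an average of them, queries the result, and discards the guesses under which that query is already good enough. Two lemmas are needed.

**Compressing the Gradient.** Under RSC/RSM, gradients at nearby feasible points can be far apart in Euclidean norm. We remove the dense part responsible for this. Let $K$ be the convex hull of the feasible vectors of norm at most one. Fix an integer $r\ge1$ and put

$$\psi(x):=\tfrac12\|x\|^2-l(x),\qquad g(x):=x-\nabla l(x),\qquad b:=g(0).$$

Let $q(x)$ be the Euclidean projection of $(g(x)-b)/\lambda$ onto $rK$, and let $v(x):=b+\lambda q(x)$.

**Lemma 1.** *Let $l$ be RSC/RSM of order $r^3+2$. For feasible $x,y$ with $\|y\|\le1$, we have $\|q(x)\|^2\le\|x\|^2+1$, $\ \|g(y)-v(y)\|_c\le1/r$, and*

$$\psi(x)\ge\psi(y)+\langle v(y),x-y\rangle+\frac{\|v(x)-v(y)\|^2}{2\lambda}-\frac{\|x\|+3}{r}. \tag{5}$$

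**Weighting the Guesses.** Uniform weights would cost a factor equal to the logarithm of the number of guesses, which grows with $d$. The next lemma avoids this factor.

**Lemma 2.** *Fix $\delta,\gamma\in(0,1]$ and let $\alpha:=\gamma^{-2}\ln(4/\delta)$. To each finite non-empty subset $A$ of a Euclidean unit ball, one can assign a number $Z(A)\in[1,e^\alpha]$ and a distribution $\pi_A$ on $A$ with the following property. If $\|a\|\le1$ and $\pi_A\{u:\langle a,u\rangle\ge t\}\ge\delta$, then*

$$A':=\{u\in A:\langle a,u\rangle<t-2\gamma\}$$

*is empty or satisfies $Z(A')\ge e^{\delta/2}Z(A)$.*

We index guesses by $q$ and write $v_q:=b+\lambda q$. Define the set of guesses, a lifting map, and a score:

$$Q:=\{q:\ \|q\|\le\sqrt2,\ \|v_q\|_{c^*}\le1+1/r\},$$

$$\varphi(q):=\tfrac13\big(q,\ \tfrac12\|v_q\|_{c^*}^2-\tfrac\lambda2\|q\|^2\big),$$

$$s_x(q):=\tfrac12\|v_q\|_{c^*}^2+\tfrac12\|x\|^2-\langle v_q,x\rangle-\tfrac\lambda2\|q-q(x)\|^2 .$$

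We use Lemma 2 with $\delta=1/(16rM)$ and $\gamma=1/(36r)$, where $M=M(\epsilon)$.

**Algorithm 1** IHT with averaged guesses

1. Query $0$. If $\|b\|_c\ge1$, return $\mathcal P_c(b)$.
2. Let $A\subseteq Q$ be a finite $(1/r)$-net of $Q$.
3. While $A\ne\emptyset$:
   - Let $\pi$ be the distribution on $A$ corresponding to $\pi_{\varphi(A)}$.
   - Choose $\pi'\le M\pi$ under which $v_q$ has deficit at most $\epsilon+2/r$.
   - Query $x=\mathcal P_c(\mathbb E_{\pi'}v_q)$.
   - Remove from $A$ every $q$ with $s_x(q)\le\epsilon+4/r$.
4. Return the queried point with the smallest objective value.

**Theorem 1.** *Let $G$ be any monotone cost, let $r\ge1$ be an integer, and let $l$ be RSC/RSM of order $r^3+2$. Then Algorithm 1 has error $\epsilon+20/r$. It makes*

$$O\big(r^3M(\epsilon)\log(2rM(\epsilon))\big)$$

*first-order queries, all at feasible points. The implied constant is absolute.*

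Lemma 1 also shows that the non-convexity allowed by RSC/RSM of high order is almost invisible on bounded feasible points.

**Theorem 2.** *If $l$ is RSC/RSM of order $r^3+2$, there is a globally conditioned $\tilde l$ with the same $\mu$ and $\nu$ such that*

$$l(x)\le\tilde l(x)\le l(x)+4\nu R^2/r$$

*for every feasible $x$ with $\|x\|\le R$.*

## 4 LOWER BOUND

**Theorem 3.** *Fix any monotone cost $G$ and any $c^*,c,\mu,\nu,R$ as in Section 2. Suppose that a randomized algorithm makes at most $N$ local queries, at arbitrary points of $\mathbb R^d$. If it has error $\epsilon$ with probability at least $p$ on every globally conditioned objective with $\|x^*\|\le R$, then*

$$N+1\ge p\,M(\epsilon).$$

Substituting this bound into Theorem 1 gives a statement that does not mention $M$.

**Corollary 3.a.** *Suppose that an algorithm as in Theorem 3 exists with $p=1/2$ and $N\ge1$. Then Algorithm 1 has error $\epsilon+20/r$, using $O(r^3N\log(2rN))$ queries, on every objective with $\|x^*\|\le R$ that is RSC/RSM of order $r^3+2$.*

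Thus, once the loss of accuracy is fixed, global convexity, randomization, higher derivatives and infeasible queries together save at most a logarithmic factor. This holds for every monotone cost.

## 5 APPLICATIONS

The deficit can be bounded using only the marginals of a random support. Define

$$\zeta(\eta):=\frac1\kappa+\lambda\eta,\qquad \sigma(\eta):=\frac{\eta}{\zeta(\eta)}=\frac{\kappa\eta}{1+(\kappa-1)\eta}.$$

The map $\sigma$ multiplies the odds $\eta/(1-\eta)$ by $\kappa$.

**Proposition 1.** *(a) Let $v\sim\pi$, let $S(v)\in\mathcal F_{c^*}$ attain $\|v\|_{c^*}$, and put $\eta_j:=\Pr[j\in S(v)]$. If some random set in $\mathcal F_c$ contains each $j$ with probability at least $\sigma(\eta_j)$, then $D(\pi)\le0$.*

*(b) Let $w\ge0$ satisfy $\sum_{j\in S}w_j\le1$ for all $S\in\mathcal F_{c^*}$. Put $v^S_j:=\sqrt{w_j}$ for $j\in S$ and $v^S_j:=\sqrt{w_j}/\kappa$ otherwise. Then $\|v^S\|_{c^*}\le1$. If $S\in\mathcal F_{c^*}$ is random with marginals $\eta$, the deficit of $v^S$ satisfies*

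$$2D\ge\sum_jw_j\eta_j\zeta(\eta_j)-\max_{T\in\mathcal F_c}\sum_{j\in T}w_j\zeta(\eta_j)^2. \tag{6}$$

**Mutually Exclusive Groups.** Sakaue's non-subadditive example charges heavily for combining different medical tests. We consider a version with $n$ tests. Partition $[d]$ into $n$ non-empty groups and let $G(S)=|S|+C(S)$. Here $C(S)$ equals $0$, $a_1$ or $a_2$ according to whether $S$ meets zero, one or several groups, with $0\le a_1\le a_2$. For $n\ge2$, Sakaue's theorems require $c^*\ge1+a_2-a_1$, so they do not apply when $a_2$ is large.

**Proposition 2.** *If $c^*\ge a_1+1$, $\ a_1+\lceil\kappa\rceil(c^*-a_1)\le c<a_2$, and $\epsilon<(\kappa-1)/(8\kappa^2)$, then $n/2\le M(\epsilon)\le n$.*

At any fixed small error, the query complexity therefore lies between $n/4-1$ and $O(n\log(2n))$ under the assumption of Theorem 1. Neither bound depends on the sizes of the groups.

**Dense Pairwise Costs.** Now let every pair of features carry its own surcharge:

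$$G(S)=\frac1d\sum_{j\in S}a_j+\frac1{d^2}\sum_{i,j\in S,\ i<j}a_{ij},\qquad a_j,a_{ij}\in[0,1]. \tag{7}$$

Let $\bar G(\eta)$ be the expected cost when each $j$ is included independently with probability $\eta_j$. Define $c^\dagger(t)$ as the least budget $c'$ with the following property: whenever $\bar G(\eta)\le t$, some random set in $\mathcal F_{c'}$ contains each $j$ with probability at least $\sigma(\eta_j)$.

**Theorem 4.** *Let $G$ have the form (7), let $c\ge c^*$, and let $0<\delta<1/2$.*

*(a) If $c\ge c^\dagger(c^*+\delta)$, then $M(0)\le\exp(1/(8\delta^2))$.*

*(b) If $c^*\ge\delta$, $\ d\ge2/\delta^2$ and $c<c^\dagger(c^*-\delta)-10\delta$, then*

$$M(\epsilon)\ge\frac12\exp\Big(\frac{\delta^{12}d}{32\kappa^4}\Big)\qquad\text{for }\epsilon\le\frac{\delta^6}{4\kappa^2}.$$

Fix $\kappa$, $\delta$ and a small positive error, and consider globally conditioned objectives. In case (a), a number of queries independent of $d$ suffices. In case (b), exponentially many are necessary.

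## 6 CONCLUSION

For every monotone cost, the hiding number gives the query complexity of problem (1) up to an error $20/r$ and a factor $O(r^3\log(2rM))$, under RSC/RSM of order $r^3+2$. It remains open whether a constant order suffices. It is also open for which costs the query bound can be attained in comparable running time.

## References

Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*.

Basu, A., Jiang, H., Kerger, P., and Molinaro, M. (2023). Information complexity of mixed-integer convex optimization. In *IPCO*.

Basu, A. and Oertel, T. (2017). Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.*, 27(2).

Dong, H., Chen, K., and Linderoth, J. (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

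Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28.

Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *COLT*.

Jain, P., Rao, N., and Dhillon, I. S. (2016). Structured sparse regression via greedy hard thresholding. In *NIPS*.

Jain, P., Tewari, A., and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*.

Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.*, 25(5).

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Mach. Learn.*, 2.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference*, 9(4).

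Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Sakaue, S. (2019). Greedy and IHT algorithms for non-convex optimization with monotone costs of non-zeros. In *AISTATS*.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161.

Toland, J. F. (1978). Duality in nonconvex optimization. *J. Math. Anal. Appl.*, 66.

## A PROOFS OF LEMMA 1 AND THEOREM 2

**Proof of Lemma 1.** Put $B(x,y):=\psi(x)-\psi(y)-\langle g(y),x-y\rangle$. Since $g=\nabla\psi$, condition (2) says that

$$0\le B(x,y)\le\tfrac\lambda2\|x-y\|^2$$

for the pairs that it covers.

Let $x,y$ be feasible, and let $\xi$ be supported on a union of $r^3$ feasible sets. Then

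$$\psi(y)+\langle g(y),x-\xi-y\rangle\le\psi(x-\xi)\le\psi(x)-\langle g(x),\xi\rangle+\tfrac\lambda2\|\xi\|^2 .$$

Hence $B(x,y)\ge\langle g(x)-g(y),\xi\rangle-\frac\lambda2\|\xi\|^2$.

Any $\xi\in tK$ is the mean of a random feasible vector of norm at most $t$. The average of $r^3$ independent copies has mean $\xi$ and expected squared norm at most $\|\xi\|^2+t^2/r^3$. Applying the last inequality to this average and taking expectations gives

$$B(x,y)\ge\langle g(x)-g(y),\xi\rangle-\frac\lambda2\Big(\|\xi\|^2+\frac{t^2}{r^3}\Big)\qquad(\xi\in tK). \tag{8}$$

Write $g(x)=v(x)+\lambda e(x)$. The set $K$ is symmetric and has support function $\|\cdot\|_c$. The optimality condition for the projection $q(x)$ is therefore

$$\langle e(x),q(x)\rangle=\max_{\xi\in rK}\langle e(x),\xi\rangle=r\|e(x)\|_c. \tag{9}$$

Apply (8) to the pair $(x,0)$ with $\xi=q(x)$ and $t=r$. Using (9) and $B(x,0)\le\frac\lambda2\|x\|^2$, we get

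$$\|q(x)\|^2+2r\|e(x)\|_c\le\|x\|^2+1/r .$$

This proves the first claim. Applied to $y$, it gives $\|e(y)\|_c\le1/r$, which proves the second.

Now take $\xi=q(x)-q(y)\in2rK$. By (9), $\langle e(x)-e(y),\xi\rangle\ge0$. Thus $\langle g(x)-g(y),\xi\rangle\ge\lambda\|\xi\|^2$, and (8) gives

$$B(x,y)\ge\frac\lambda2\|\xi\|^2-\frac2r=\frac{\|v(x)-v(y)\|^2}{2\lambda}-\frac2r .$$

Since $x$ and $y$ are feasible, $|\langle g(y)-v(y),x-y\rangle|\le(\|x\|+1)/r$. This proves (5). ∎

**Proof of Theorem 2.** Let $X$ be the set of feasible vectors of norm at most one, and put

$$\Phi(z):=\sup_{x\in X}\Big\{\langle z,x\rangle-\psi(x)+\frac{\|z-v(x)\|^2}{2\lambda}\Big\}.$$

This function is finite and $(1/\lambda)$-strongly convex. Hence $\tilde l:=\frac12\|\cdot\|^2-\Phi^*$ is globally conditioned.

Let $y\in X$. Since $\Phi(z)\ge\langle z,y\rangle-\psi(y)$ for all $z$, we have $\Phi^*(y)\le\psi(y)$. By (5), $\Phi(v(y))\le\langle v(y),y\rangle-\psi(y)+4/r$, so $\Phi^*(y)\ge\psi(y)-4/r$. ∎

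## B PROOFS OF LEMMA 2 AND THEOREM 1

**Proof of Lemma 2.** For each point $y$ of the ambient space, define

$$k_y(u):=\exp\big(2\alpha\langle y,u\rangle-\alpha\|y\|^2\big).$$

Then $k_0=1$, and $k_y\le e^\alpha$ on the unit ball. We also have

$$k_{y+\gamma a}(u)=k_y(u)\exp\big(2\alpha\gamma\langle a,u-y\rangle-\alpha\gamma^2\|a\|^2\big).$$

Therefore, for $\|a\|\le1$,

$$\langle a,u-y\rangle\ge\gamma\quad\Longrightarrow\quad k_y(u)\le\tfrac\delta4\,k_{y+\gamma a}(u). \tag{10}$$

Let $\mathcal K_A\subset\mathbb R^A$ be the convex hull of $0$ and the restrictions of all $k_y$ to $A$. It is compact, because $k_y\to0$ on $A$ as $\|y\|\to\infty$. By the minimax theorem, we may define

$$Z(A):=\max_{F\in\mathcal K_A}\min_{u\in A}F(u)=\min_\pi\max_{F\in\mathcal K_A}\mathbb E_\pi F .$$

Then $Z:=Z(A)\in[1,e^\alpha]$. Let $\pi_A$ attain the minimum, so that $\mathbb E_{\pi_A}k_y\le Z$ for every $y$. Let $F=\sum_i\omega_ik_{y_i}$ attain the maximum, with $\omega_i\ge0$ and $\sum_i\omega_i\le1$.

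Let $H:=\{u:\langle a,u\rangle\ge t\}$ have $\pi_A(H)\ge\delta$. Call $i$ *near* if $\langle a,y_i\rangle\ge t-\gamma$, and let $\omega$ be the total weight of the near indices. For every other index, (10) gives $\mathbb E_{\pi_A}[k_{y_i}1_H]\le\delta Z/4$. Hence

$$\delta Z\le\mathbb E_{\pi_A}[F1_H]\le\omega Z+\delta Z/4,$$

so $\omega\ge3\delta/4$.

Suppose that $A'\ne\emptyset$. For near $i$ and $u\in A'$, we have $\langle-a,u-y_i\rangle\ge\gamma$. Replace each near term $\omega_ik_{y_i}$ of $F$ by $\frac\delta4\omega_ik_{y_i-\gamma a}$. By (10), the resulting function $F'$ is still at least $Z$ on $A'$. Its total weight is at most

$$1-\tfrac{3\delta}4\big(1-\tfrac\delta4\big)\le1-\tfrac\delta2\le e^{-\delta/2}.$$

Thus $e^{\delta/2}F'\in\mathcal K_{A'}$, and $Z(A')\ge e^{\delta/2}Z$. ∎

**Proof of Theorem 1.**

*The target.* The gradient $\nabla l(x^*)$ vanishes on $\mathrm{supp}(x^*)$, so RSM gives $l(0)\le l(x^*)+\frac12$. If Step 1 returns, then

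$$l(\mathcal P_c(b))\le l(0)-\tfrac12\|b\|_c^2\le l(x^*).$$

From now on assume $\|b\|_c<1$. RSM also gives

$$l\big(\mathcal P_{c^*}(g(x^*))\big)\le l(x^*)+\tfrac12\big(\|x^*\|^2-\|g(x^*)\|_{c^*}^2\big).$$

By optimality of $x^*$, we get $\|g(x^*)\|_{c^*}\le1$. Lemma 1 then shows that $q^*:=q(x^*)$ lies in $Q$.

*The choice of $\pi'$.* Apply (4) to the law of $v_q/(1+1/r)$ under $\pi$. The deficit is homogeneous of degree two. We therefore obtain $\pi'\le M\pi$ with deficit at most $(1+1/r)^2\epsilon\le\epsilon+2/r$.

*Bounds on the score.* Each query $x$ in the loop satisfies $\|x\|\le1+\sqrt2<2.5$, so $\|q(x)\|<2.7$. For $q\in Q$ we have $\|v_q\|_{c^*}\le2$, $\ \|v_q\|_c<2.5$ and $\|q-q(x)\|<4.2$. Hence $s_x$ is $9$-Lipschitz on the convex set $Q$. Moreover,

$$s_x(q)\ge-\tfrac12\|v_q\|_c^2-\tfrac12\|q-q(x)\|^2\ge-12 .$$

*Number of rounds.* Let $z=\mathbb E_{\pi'}v_q$ and $x=\mathcal P_c(z)$. Then

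$$\tfrac12\|x\|^2-\langle z,x\rangle=-\tfrac12\|z\|_c^2,\qquad \lambda\,\mathbb E_{\pi'}\|q-q(x)\|^2\ge\tfrac1\lambda\mathbb E_{\pi'}\|v_q-z\|^2 .$$

So $\mathbb E_{\pi'}s_x$ is at most the deficit, which is at most $\epsilon+2/r$. Markov's inequality for $s_x+12$ gives

$$\pi'\{s_x\le\epsilon+3/r\}\ge\frac{1/r}{12+\epsilon+3/r}\ge\frac1{16r}.$$

Consequently $\pi\{s_x\le\epsilon+3/r\}\ge\delta$.

The map $\varphi$ is injective and sends $Q$ into the unit ball. Expanding the score gives

$$s_x(q)=\text{const}-18\langle a,\varphi(q)\rangle,\qquad a:=-\tfrac16\big(\lambda(q(x)-x),\,1\big),\qquad\|a\|\le1,$$

where the constant does not depend on $q$. For a suitable $t$, the event $s_x\le\epsilon+3/r$ is thus $\langle a,\varphi\rangle\ge t$. The surviving guesses are those with $\langle a,\varphi\rangle<t-1/(18r)=t-2\gamma$.

By Lemma 2, each round that leaves $A$ non-empty multiplies $Z$ by at least $e^{\delta/2}$. There are therefore at most $1+2\alpha/\delta=O(r^3M\log(2rM))$ rounds.

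*Error.* Apply (5) with $y=x^*$, and use $\langle v,x^*\rangle-\frac12\|x^*\|^2\le\frac12\|v\|_{c^*}^2$. For every query $x$ in the loop, this gives

$$l(x)-l(x^*)\le s_x(q^*)+5.5/r .$$

Some point of the net lies within $1/r$ of $q^*$, and it is eventually removed. The query $x$ that removes it has $s_x(q^*)\le\epsilon+4/r+9/r$. Thus $l(x)-l(x^*)\le\epsilon+20/r$, and the output is at least as good. ∎

## C PROOF OF THEOREM 3

The claim is trivial if $M(\epsilon)=1$, so fix $1\le M<M(\epsilon)$. By (4) and compactness, there are an admissible $\pi$ and $\tau>0$ such that $D(\pi')\ge\epsilon+2\tau$ for all $\pi'\le M\pi$.

*The instances.* Put $f(v):=\frac12\|v\|_{c^*}^2-\frac1{2\lambda}\|v\|^2$. For $v\in\mathrm{supp}(\pi)$, define the polytopes

$$C_\circ:=\{(\mathbb E_{\pi'}v,\ \mathbb E_{\pi'}f(v)):\ \pi'\le M\pi\},\qquad C_v:=\mathrm{conv}\big(C_\circ\cup\{(v,f(v)+\tau)\}\big).$$

For each of these polytopes $C$, let

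$$\psi_C(x):=\max_{(z,t)\in C}\Big\{\langle z,x\rangle-\frac{\|z\|^2}{2\lambda}-t\Big\},\qquad l_C(x):=\tfrac12\|x\|^2-\psi_C(x). \tag{11}$$

The function $\psi_C$ is the conjugate of a proper closed $(1/\lambda)$-strongly convex function, so $l_C$ is globally conditioned. We abbreviate the subscripts to $\circ$ and $v$.

For any budget $c'\ge0$, exchanging two minima gives

$$\min_{\mathrm{supp}(x)\in\mathcal F_{c'}}l_C(x)=\min_{(z,t)\in C}\Big\{t+\frac{\|z\|^2}{2\lambda}-\frac12\|z\|_{c'}^2\Big\}. \tag{12}$$

The left side is attained at $\mathcal P_{c'}(z)$ for a minimizing $(z,t)$. This has three consequences.

- For $C_\circ$ and $c'=c$, the expression in braces is $D(\pi')$. Hence $l_\circ\ge\epsilon+2\tau$ at every feasible point.
- For $C_v$ and $c'=c^*$, the added point shows that the target value of $l_v$ is at most $\tau$.
- Every $(z,t)\in C$ has $\|z\|_{c^*}\le1$. Hence each instance has a target of norm at most one.

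*One query.* Fix $x\in\mathbb R^d$ and let $(z_x,t_x)$ be the maximizer in (11) for $C_\circ$. It depends continuously on $x$, because $z_x=\nabla\psi_\circ(x)$ and $t_x=\langle z_x,x\rangle-\|z_x\|^2/(2\lambda)-\psi_\circ(x)$. Define the affine function

$$L_x(z,t):=\langle x-z_x/\lambda,\ z-z_x\rangle-(t-t_x).$$

By optimality, $L_x\le0$ on $C_\circ$. By concavity, the expression maximized in (11) is at most $\psi_\circ(x)+L_x(z,t)$ for all $(z,t)$.

Let $E_x:=\{v:L_x(v,f(v))>0\}$. If $\pi(E_x)\ge1/M$, then conditioning on $E_x$ gives a point of $C_\circ$ at which $L_x$ is positive. This is impossible, so $\pi(E_x)<1/M$.

If $v\notin E_x$, then $L_x(v,f(v)+\tau)\le-\tau$. By continuity, $L_{x'}\le0$ on all of $C_v$ for every $x'$ near $x$. Thus $\psi_v\le\psi_\circ$ near $x$. The reverse inequality follows from $C_\circ\subseteq C_v$. Hence $l_v=l_\circ$ on a neighborhood of $x$.

*The whole run.* Fix the random seed and run the algorithm on $l_\circ$. Its queries and output form at most $N+1$ points. Now draw $v\sim\pi$.

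With probability at least $1-(N+1)/M$, the vector $v$ avoids $E_x$ for all these points $x$. The run on $l_v$ is then identical. If its output $x$ is feasible, then $l_v(x)=l_\circ(x)\ge\epsilon+2\tau$, which exceeds the target value by more than $\epsilon$. So the algorithm fails.

Averaging over the seed gives $p\le(N+1)/M$. Let $M$ tend to $M(\epsilon)$. ∎

## D PROOFS FOR SECTION 5

**Proof of Proposition 1.** (a) Fix $j$. Write $I=1\{j\in S(v)\}$, $\ \eta=\eta_j$, $\ z=\mathbb Ev_j$, $\ e=v_j-z$ and $t=\sigma(\eta)z$. Using $\mathbb Ee=0$ and then maximizing pointwise over $e$, we get

$$\begin{aligned}
\mathbb E[Iv_j^2]-\tfrac1\lambda\mathbb Ee^2&=\mathbb E\big[Iz^2+2(Iz-t)e-(\tfrac1\lambda-I)e^2\big]\\
&\le\eta z^2+\eta\kappa\lambda(z-t)^2+(1-\eta)\lambda t^2\\
&=\Big(\eta+\frac{\lambda\eta(1-\eta)}{\zeta(\eta)}\Big)z^2=\sigma(\eta)z^2 .
\end{aligned}$$

Summing over $j$ gives $2D(\pi)\le\sum_j\sigma(\eta_j)(\mathbb Ev_j)^2-\|\mathbb Ev\|_c^2$. Averaging $\|(\mathbb Ev)_T\|^2$ over the assumed random feasible set $T$ shows that the right side is non-positive.

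(b) The norm bound follows from $(v^S_j)^2\le w_j$. For (6), substitute the following into (3):

$$\mathbb E\|v^S\|_{c^*}^2\ge\sum_jw_j\eta_j,\qquad\mathbb Ev^S_j=\sqrt{w_j}\,\zeta(\eta_j),\qquad\mathrm{Var}(v^S_j)=\lambda^2w_j\eta_j(1-\eta_j).\qquad∎$$

Any reweighting of the law of $v^S$ is induced by a reweighting of the law of $S$ with the same density bound. We use this below without further comment.

**Proof of Proposition 2.** For the upper bound, condition on the most likely group containing $S(v)$. This event has probability at least $1/n$. The union of $\lceil\kappa\rceil$ independent copies of the conditioned set is feasible. It misses $j$ with probability

$$(1-\eta_j)^{\lceil\kappa\rceil}\le(1-\eta_j)e^{-(\kappa-1)\eta_j}\le\frac{1-\eta_j}{1+(\kappa-1)\eta_j}=1-\sigma(\eta_j).$$

So Proposition 1(a) applies.

For the lower bound, give weight one to a single coordinate of each group and weight zero to all others. Let $S$ be a uniformly random singleton among the weighted coordinates. A feasible set contains at most one of them.

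After any reweighting with density at most $n/2$, the largest marginal $t$ is at most $1/2$. By (6),

$$2D\ge\frac1\kappa+\lambda t^2-\Big(\frac1\kappa+\lambda t\Big)^2=\frac\lambda\kappa(1-t)^2\ge\frac{\kappa-1}{4\kappa^2}>2\epsilon.\qquad∎$$

**Proof of Theorem 4(a).** Given $\pi$, let $u:=1_{S(v)}/\sqrt d$, which lies in the unit ball. Use the functions $k_y$ of Appendix B with $\alpha=1/(8\delta^2)$. Choose $y$ to maximize $\mathbb Ek_y(u)$, and let $\pi'$ have density $k_y(u)/\mathbb Ek_y(u)$. The maximum is at least one, so $\pi'\le e^\alpha\pi$.

Let $\Sigma$ be the covariance of $u$ under $\pi'$. The Hessian of $\ln\mathbb Ek_y(u)$ at the maximizer is $4\alpha^2\Sigma-2\alpha I\preceq0$. Since $\mathrm{tr}\,\Sigma\le1$, it follows that $\|\Sigma\|_F^2\le1/(2\alpha)$. The marginals $\eta$ of $S(v)$ under $\pi'$ therefore satisfy

$$\bar G(\eta)=\mathbb E_{\pi'}G(S(v))-\frac1d\sum_{i<j}a_{ij}\Sigma_{ij}\le c^*+\tfrac12\|\Sigma\|_F\le c^*+\delta .$$

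The definition of $c^\dagger$ and Proposition 1(a) give $D(\pi')\le0$. ∎

**Proof of Theorem 4(b).** Adding one element raises $G$ by at most $2/d$. By assumption, there is $\eta$ with $\bar G(\eta)\le c^*-\delta$ such that no random set in $\mathcal F_{c+10\delta}$ has all marginals at least $p_j:=\sigma(\eta_j)$.

*A robust separation.* We claim that the marginals $p'$ of every random set $T\in\mathcal F_c$ satisfy

$$\sum_j(p_j-p'_j)_+>\delta^6d .$$

Suppose otherwise. Put $J_1:=\{j:p_j-p'_j>\delta^3\}$ and $J_2:=\{j:p'_j>1-\delta^2\}$. Then $|J_1|\le\delta^3d$. By Markov's inequality, $|J_2\setminus T|\le\delta d$ with probability at least $1-\delta$.

Condition on this event. Add to $T$ the set $J_1\cup J_2$ and an independent uniformly random set of size $\lceil2\delta d\rceil$. At most $5\delta d$ elements are added, so the new set lies in $\mathcal F_{c+10\delta}$. It misses a coordinate $j\notin J_1\cup J_2$ with probability at most

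$$(1-p'_j)\frac{1-2\delta}{1-\delta}\le(1-p'_j)(1-\delta)\le1-p'_j-\delta^3\le1-p_j .$$

This contradicts the choice of $\eta$ and proves the claim.

By the minimax theorem, there is $\omega\in[0,1]^d$ with

$$\sum_j\omega_jp_j-\max_{T\in\mathcal F_c}\sum_{j\in T}\omega_j>\delta^6d .$$

Set $w_j:=\omega_j/(d\kappa^2\zeta(\eta_j)^2)\le1/d$. With these weights, the right side of (6) exceeds $\delta^6/\kappa^2$ at $\eta$. As a function of the marginals, it is $(4/d)$-Lipschitz in the $\ell_1$-norm.

*The hard distribution.* Draw $S$ from the product distribution with marginals $\eta$, conditioned on $G(S)\le c^*$. By McDiarmid's inequality, this event has probability at least $1-e^{-\delta^2d/2}\ge1/2$.

Let $M:=\frac12\exp(\delta^{12}d/(32\kappa^4))$. We may assume $M\ge1$. A reweighting with density at most $M$ has relative entropy at most $\ln(2M)$ from the product distribution. That relative entropy is at least the sum of the coordinatewise ones. By Pinsker's inequality, the new marginals $\eta'$ satisfy $2\|\eta'-\eta\|^2\le\ln(2M)$. Hence

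$$\frac4d\|\eta'-\eta\|_1\le4\sqrt{\frac{\ln(2M)}{2d}}=\frac{\delta^6}{2\kappa^2}.$$

By (6), every such reweighting has deficit greater than $\delta^6/(4\kappa^2)\ge\epsilon$. Thus $M(\epsilon)\ge M$. ∎
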